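\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\Ga}{\mathrm{Gamma}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ind}{\stackrel{\text{ind}}{\sim}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Be}{\mathcal B_e}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
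\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}

\title{A necessary and sufficient condition for geometric ergodicity of Gibbs samplers for heavy-tailed linear mixed models with unknown tail parameters and scale matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust Bayesian linear mixed models are usually fitted by a three-block Gibbs sampler. The known conditions for its geometric ergodicity are only sufficient. They restrict the shapes of the gamma priors, confine the tail parameters to finite grids and exclude unstructured scale matrices. We give a necessary and sufficient condition that is valid for every design, all proper gamma and Wishart priors, shared weights and an arbitrary joint law of the random-effect weights, hence for any prior on their tail parameters. The errors may be heavy-tailed under a tightness assumption. The condition does not involve the hyperparameters of the normal, gamma or Wishart priors, and it is also equivalent to contraction in $L^2$. For univariate or bivariate Student-$t$ random effects with any proper prior on the degrees of freedom, it fails exactly when the design columns of some effect all vanish and its degrees of freedom are not bounded away from zero. We also prove geometric convergence when the tail parameters are updated by a Metropolis--Hastings step.
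\end{abstract}

\noindent\textbf{Keywords:} conductance; heavy-tailed random effects; Poincar\'e inequality; rank-deficient design; Student-$t$ degrees of freedom; Wishart prior.

\section{Introduction}\label{sec:intro}

A linear mixed model can be protected against outlying subjects and observations by giving its random terms scale mixtures of normal distributions \citep{PLW,RPG}. Conditionally on latent precision weights the model is Gaussian. Its posterior can therefore be explored by updating in turn the precision parameters, the weights with their tail parameters, and the fixed and random effects. Geometric ergodicity of this Gibbs sampler is the usual basis for attaching Monte Carlo standard errors to its output.

For normal random effects, sufficient conditions were obtained by \citet{RH} and \citet{AH}. For heavy-tailed hierarchies with known variances, \citet{PR} related the stability of other Gibbs samplers to the tails of each level. The closest work is a series of three papers. \citet{dHa} treat one scale and a known mixing law. Theorem~1 of \citet{dHb}, which we improve here, allows several components, rank-deficient designs and tail parameters on finite grids. \citet{dHc} add heavy-tailed errors. All three use drift functions built from fractional powers, and they leave three questions open.

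First, their conditions are not shown to be necessary. They include lower bounds on the shapes of the gamma priors and growth bounds on negative moments of the tilted mixing laws, and it is not clear which of these reflect the behaviour of the chain.

Second, tail parameters often have continuous priors whose support extends to zero, as in \citet{FFM}. The weights are then dependent, the random effects may have no prior moment of any positive order, and the implementation may require a Metropolis--Hastings step. \citet[Section~7]{dHb} pose the case of continuous priors as an open problem.

Third, the multivariate Student-$t$ model of \citet{PLW} has an unstructured scale matrix and one weight for both the random effects and the errors of a subject. \citet{dHb} explain why their argument breaks down under a Wishart prior, and both features are excluded in \citet{dHc}.

We answer these questions in one framework. Theorem~\ref{thm:main} characterizes geometric ergodicity through an explicit function $G$, which is the prior density of the random terms at given magnitudes multiplied by a volume computed from the design. The chain is geometrically ergodic if and only if, whenever the magnitudes are extreme, $G$ can be doubled by changing them by bounded factors. Nothing is assumed about the joint law of the random-effect weights. Proposition~\ref{prop:rank} verifies the condition from ranks of submatrices of the design. Corollary~\ref{cor:grid} deduces geometric ergodicity for the usual families on finite grids, for all designs, hyperparameters and patterns of shared weights, with Wishart priors allowed. Corollary~\ref{cor:prior} makes the characterization explicit for Student-$t$ and slash laws with general priors on the tail parameters. It shows that such a prior can destroy geometric ergodicity even though the sampler is geometrically ergodic for every known value of the parameters. Theorem~\ref{thm:mh} covers Metropolis--Hastings updates.

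We do not construct a drift function. Sufficiency is proved through a Poincar\'e inequality, by moving the tails of the posterior to regions of much larger mass, one variable at a time, in the spirit of the path method of \citet{DS}. Necessity is proved by finding sets of small conductance \citep{LS}.

Section~\ref{sec:model} introduces the model and the sampler. The results are in Section~\ref{sec:results} and their proofs in Section~\ref{sec:proofs}. Section~\ref{sec:app} gives an illustration and Section~\ref{sec:disc} describes what remains open.

\section{Model and Gibbs sampler}\label{sec:model}

\subsection{Model}
Let $y=X\beta+Zu+e$, where $X$ is $N\times p$ and $Z$ is $N\times q$, with $q\ge1$ and no rank conditions. The vector $x=(u^T,e^T)^T$ is split into sub-vectors $x_{(j)}$. Each of them is assigned a \emph{component} $k(j)\in\{1,\dots,K\}$, which determines its precision matrix, and a \emph{block} $b(j)\in\{1,\dots,m\}$, which determines its weight. Sub-vectors in the same component have the same length. The model is
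\begin{gather}
x_{(j)}\mid\beta,\Xi,d,\eta\ind\N\big(0,(\eta_{b(j)}\Xi_{k(j)})^{-1}\big),\qquad\eta_b\mid d\ind H_{b,d},\label{eq:model-a}\\
\beta\sim\N_p(\mu_\beta,\Sigma_\beta),\qquad d\sim\varpi,\qquad\omega(\dd\Xi)\propto\prod_{k=1}^K\det(\Xi_k)^{a_k-1}e^{-\tr(\Psi_k\Xi_k)}\,\dd\Xi_k,\label{eq:model-b}
\end{gather}
where $\omega$ is the prior of the positive definite matrices $\Xi=(\Xi_1,\dots,\Xi_K)$, and $\beta$, $\Xi$ and $(d,\eta)$ are independent. The shapes $a_k$ are positive, and $\Sigma_\beta$ and the $\Psi_k$ are positive definite. Thus $\Xi_k$ has an arbitrary proper Wishart prior, which is a gamma prior when $\Xi_k$ is a scalar. The prior $\varpi$ of the tail parameters is any probability on a Borel subset $\mathcal D$ of a Euclidean space, and the $H_{b,d}$ are probability kernels on $\R_+=(0,\infty)$. We write $\nu$ for the prior law of $(d,\eta)$. Since the weights themselves may be taken as coordinates of $d$, every joint law of $\eta$ is of this form.

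Let $x_b\in\R^{n_b}$ collect the coordinates of block $b$, and let $\Be$ be the set of blocks that contain at least one error. A block is \emph{normal} if its mixing law is the point mass at one. The model of Theorem~1 of \citet{dHb} has scalar $\Xi_k$, a finite $\mathcal D$, one block for each random effect and one normal block for the errors. The model of \citet{PLW} has one block for each subject.

\subsection{Full conditionals}
Put $\theta=(\beta^T,u^T)^T$ and regard $x$ as a function of $\theta$ through $e=y-X\beta-Zu$. Define $s=(s_1,\dots,s_m)\in[0,\infty)^m$ and $Q$ by
\[
s_b^2=\sum_{j:b(j)=b}x_{(j)}^T\Xi_{k(j)}x_{(j)},\qquad Q=(\beta-\mu_\beta)^T\Sigma_\beta^{-1}(\beta-\mu_\beta)+\sum_b\eta_bs_b^2 .
\]
The posterior $\pi$ has, with respect to $\omega\otimes\nu\otimes\mathrm{Leb}$, a density proportional to
\begin{equation}\label{eq:post}
J(\Xi)\,w(\eta)\,e^{-Q/2},\qquad J(\Xi)=\prod_j\det(\Xi_{k(j)})^{1/2},\qquad w(\eta)=\prod_b\eta_b^{n_b/2}.
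\end{equation}
For $t\ge0$ and $r\in[0,\infty)^m$ let
\[
f_{b,d}(t)=\int\eta^{n_b/2}e^{-\eta t^2/2}H_{b,d}(\dd\eta),\qquad F_d(r)=\prod_bf_{b,d}(r_b),\qquad F(r)=\int F_d(r)\,\dd\varpi .
\]
These functions are positive and non-increasing in each argument. One iteration of the sampler consists of the following draws.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Given $(d,\eta,\theta)$, draw $\Xi$ from the law in \eqref{eq:model-b}, with $a_k$ increased by $\frac12\#\{j:k(j)=k\}$ and $\Psi_k$ increased by $\frac12\sum_{j:k(j)=k}\eta_{b(j)}x_{(j)}x_{(j)}^T$.
\item Given $(\Xi,\theta)$, draw $d$ from the density $F_d(s)/F(s)$ with respect to $\varpi$. Then draw the $\eta_b$ independently from the laws proportional to $\eta^{n_b/2}e^{-\eta s_b^2/2}H_{b,d}(\dd\eta)$.
\item Given $(\Xi,d,\eta)$, draw $\theta$ from the normal density proportional to $e^{-Q/2}$.
\end{enumerate}

\subsection{The Markov chain}
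Let $\Phi$ be the resulting chain on the states $z=(\Xi,d,\eta,\theta)$ with $\eta$ in the support of its prior. If $F(0)=\infty$, we remove the null set on which $x_b=0$ for some $b\notin\Be$. Under assumption \ref{A0} below, $\pi$ is proper and all the draws are well defined (Lemma~\ref{lem:basic}).

The kernel of $\Phi$ is $P=P_1P_2P_3$, where $P_i$ is the kernel of the $i$th draw. On $L^2(\pi)$, $P_i$ is the conditional expectation given the variables that this draw leaves fixed. Each $P(z,\cdot)$ is equivalent to $\pi$, so $\Phi$ is $\pi$-irreducible and aperiodic. Let $\norm P_0$ be the norm of $P$ on the functions in $L^2(\pi)$ with mean zero. We call $\Phi$ \emph{geometrically ergodic} if there is $\varrho<1$ such that
\begin{equation}\label{eq:ge}
\norm{P^n(z,\cdot)-\pi}_{\mathrm{TV}}\le C(z)\varrho^n\quad\text{for all }n,
\end{equation}
with $C(z)<\infty$ for $\pi$-almost every $z$. If $C$ is finite everywhere, we add the words \emph{from every state}.

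\section{Main results}\label{sec:results}

\subsection{Notation and standing assumption}
Our only standing assumption concerns the blocks that contain errors.
\begin{enumerate}[label=\textup{(A0)},leftmargin=*]
\item\label{A0} For every $b\in\Be$, $f_{b,d}(0)<\infty$ for all $d$, and the probabilities $\tilde H_{b,d}(\dd\eta)=\eta^{n_b/2}H_{b,d}(\dd\eta)/f_{b,d}(0)$ satisfy $\sup_d\tilde H_{b,d}((M,\infty))\to0$ as $M\to\infty$.
\end{enumerate}
It is automatic for normal errors. For finite $\mathcal D$ it only asks for moments of order $n_b/2$.

Let $\Gamma_b$ be the $n_b\times q$ matrix formed by the rows of $\binom{I_q}{-Z}$ that belong to block $b$. The \emph{profile} of $u\in\R^q$ is the vector $\rho(u)$ with coordinates
\[
\rho_b(u)=\norm{\Gamma_bu}\quad(b\notin\Be),\qquad\rho_b(u)=\max\{1,\norm{\Gamma_bu}\}\quad(b\in\Be).
\]
Let $\cU=\{u:\rho(u)\in\R_+^m\}$, whose complement is a null set, and let $\cR=\rho(\cU)$ be the set of attainable profiles. Profiles are compared in the metric $\Delta(r,r')=\max_b|\log(r_b/r'_b)|$, and $1_m$ is the vector of ones. For $r\in\R_+^m$ define
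\[
\cK(r)=\{u:\norm{\Gamma_bu}\le r_b\text{ for all }b\},\qquad V(r)=\vol\cK(r),\qquad G(r)=F(r)V(r).
\]
The set $\cK(r)$ is a symmetric convex body, $V$ is non-decreasing, and $V(ar)=a^qV(r)$. Informally, $G(r)$ measures the posterior mass of the random effects whose profile is of the order of $r$ when $\Xi$ and $\beta$ are moderate.

\subsection{Geometric ergodicity}

\begin{theorem}\label{thm:main}
Assume \ref{A0}. Then $\Phi$ is geometrically ergodic if and only if
\begin{enumerate}[label=\textup{(G)},leftmargin=*]
\item\label{G} there are $L_0,L_1\in(0,\infty)$ such that, for every $r\in\cR$ with $\Delta(r,1_m)>L_0$, some $r'\in\cR$ satisfies $\Delta(r,r')\le L_1$ and $G(r')\ge2G(r)$.
\end{enumerate}
Condition \ref{G} is also equivalent to $\norm P_0<1$. It is equivalent to geometric ergodicity from every state if, in addition,
\begin{enumerate}[label=\textup{(M)},leftmargin=*]
\item\label{M} $\int(1+\sum_b\eta_b)^c\,w(\eta)\,\dd\nu<\infty$ for some $c>0$.
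\end{enumerate}
\end{theorem}

Geometric ergodicity therefore depends only on $Z$, the blocks and the prior law of the weights. It does not depend on $y$, $X$, the division into components, or the priors of $\beta$ and $\Xi$. In particular, the shape conditions (C1)--(C2) can be deleted from Theorem~1 of \citet{dHb}. Under the remaining hypotheses of that theorem the chain is geometrically ergodic for large shapes, so \ref{G} holds, while \ref{M} follows from the moment part of their condition (H1). The same argument applies to Theorem~1 of \citet{dHc}.

Applying \ref{G} $k$ times shows that, for $r\in\cR$,
\begin{equation}\label{eq:iterate}
\Delta(r,1_m)>L_0+kL_1\ \Longrightarrow\ G(r')\ge2^kG(r)\text{ for some }r'\in\cR\text{ with }\Delta(r,r')\le kL_1 .
\end{equation}
Hence $G$ needs to be known only up to a factor bounded away from zero and infinity, a relation that we denote by $\asymp$. For instance $V(r)\asymp\det(\sum_br_b^{-2}\Gamma_b^T\Gamma_b)^{-1/2}$, because $\cK(r)$ lies between the corresponding ellipsoid and its dilation by $\sqrt m$.

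\subsection{A condition on ranks}
Let $B=(Z\ I_N)$. For a set $S$ of blocks, let $B_S$ consist of the columns of $B$ in these blocks, and put
\[
\delta(S)=\sum_{b\in S}n_b-\rank(B_S)=\dim\{u:\Gamma_bu=0\text{ for all }b\notin S\}.
\]

\begin{proposition}\label{prop:rank}
Condition \ref{G} holds if $F(0)<\infty$ and
\begin{enumerate}[label=\textup{(R)},leftmargin=*]
\item\label{R} there are $C,\kappa>0$ such that, for all $S$ with $\delta(S)>0$, all $d\in\mathcal D$ and all $A,t\ge1$,
\[
\prod_{b\in S}\frac{f_{b,d}(At)}{f_{b,d}(t)}\le CA^{-\delta(S)-\kappa}.
\]
\end{enumerate}
\end{proposition}

In the terminology of \citet[Chapter~2]{BGT}, \ref{R} asks that $t^{\delta(S)}\prod_{b\in S}f_{b,d}(t)$ have positive decrease, uniformly in $d$. Sets that contain a normal block always satisfy it. Thus \ref{R} is no restriction when the errors are normal and $Z$ has full column rank.

\subsection{Families with unknown tail parameters}
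The Student-$t$ and slash families with parameter $d_b>0$ have mixing laws $\Ga(d_b/2,d_b/2)$ and $\mathrm{Beta}(d_b,1)$. The contaminated normal family has a two-point mixing law. The normal-GIG family has mixing density proportional to $\eta^{-\alpha-1}e^{-(\chi/\eta+\psi\eta)/2}$ with $\chi,\psi>0$, and $\psi=0$ gives the variance-gamma family with shape $\alpha$.

\begin{corollary}\label{cor:grid}
Let $\mathcal D$ be finite, and let each $H_{b,d}$ be normal, contaminated normal, Student-$t$, slash, normal-GIG, or variance-gamma with shape larger than $n_b/2$. Then $\norm P_0<1$ and $\Phi$ is geometrically ergodic from every state, for all designs, components, blocks and priors \eqref{eq:model-b}.
\end{corollary}

Call a block \emph{unobserved} if $B_{\{b\}}=0$, that is, if it consists of random effects whose columns of $Z$ vanish. We say that $d_b$ is \emph{bounded away from zero} if $\varpi(d_b\ge d_0)=1$ for some $d_0>0$.

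\begin{corollary}\label{cor:prior}
Let each block be normal, or Student-$t$ or slash with parameter $d_b$. Let the $d_b$, some of which may coincide, have any proper joint prior such that $d_b$ is bounded away from zero for the Student-$t$ blocks with $b\in\Be$ or $n_b\ge3$. Then $\Phi$ is geometrically ergodic if and only if $d_b$ is bounded away from zero for every unobserved block that is not normal. Condition \ref{M} holds if $d_b$ is also bounded away from zero for the Student-$t$ blocks with $n_b=2$.
\end{corollary}

With individual weights and normal errors, the corollary applies to every proper prior on the tail parameters. If $Z$ has no zero column, the sampler is then geometrically ergodic from every state. The restriction on blocks of dimension three or more cannot be dropped, even for designs of full rank.

\begin{example}[Trivariate Student-$t$ effects]\label{ex:three}
Let the errors be normal, let $u\in\R^3$ form one Student-$t$ block, and let $Z$ be arbitrary. Give the degrees of freedom mass $2^{-j}$ at $d^{(j)}$, where $1>d^{(1)}>d^{(2)}>\cdots$. When $t=\norm u$ is small, the other coordinates of $\rho(u)$ equal one and $V\asymp t^3$. The Student-$t$ density satisfies $f_{b,d}(t)\asymp d\,(d+t^2)^{-3/2}$ uniformly in $d,t\in(0,1]$, so
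\[
G\asymp\sum_j2^{-j}d^{(j)}\min\{1,t^2/d^{(j)}\}^{3/2}.
\]
Put $c_k=\sum_{j<k}2^{-j}(d^{(j)})^{-1/2}$ for $k\ge2$. The sum lies between $2^{-k}d^{(k)}$ and three times this value on the interval $(d^{(k)})^{1/2}\le t\le(2^{-k}d^{(k)}/c_k)^{1/3}$. If $d^{(k)}$ decreases fast enough, the endpoints tend to zero and their ratio tends to infinity. Then \eqref{eq:iterate} fails at the geometric midpoints, and $\Phi$ is not geometrically ergodic.
\end{example}

\subsection{Metropolis--Hastings updates of the tail parameters}
Suppose that the exact draw of $d$ in (ii) is replaced by one transition of a kernel $R_{\Xi,\theta}$ that is reversible with respect to $\pi(d\in\cdot\mid\Xi,\theta)$, after which the weights are drawn as before. Let $\tilde P$ be the kernel of the modified sampler.

\begin{theorem}\label{thm:mh}
Assume \ref{A0}, \ref{R} and $F(0)<\infty$. Suppose that the operators $R_{\Xi,\theta}$ are non-negative definite and that their spectral gaps are bounded away from zero on compact sets of $(\Xi,\theta)$. Then $\norm{\tilde P}_0<1$.

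If $\sup_dF_d(0)<\infty$, the independence Metropolis--Hastings kernel with proposal $\varpi$ has these two properties, and the resulting chain is geometrically ergodic.
\end{theorem}

The second statement applies in all the geometrically ergodic cases of Corollary~\ref{cor:prior}. Non-negative definiteness can always be obtained by making the kernel lazy. General comparisons between exact and hybrid Gibbs samplers are given by \citet{QJW} and \citet{KJQ}. In Theorem~\ref{thm:mh}, the gap of $R_{\Xi,\theta}$ may tend to zero arbitrarily fast in the tails.

\section{Proofs}\label{sec:proofs}

For functions, $\norm\cdot$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\pi)$, and $\preceq$ is the usual order on symmetric matrices. The value of a constant $C$ may change from line to line. We write $|\Xi|=1+\sum_k\tr\Xi_k$, $\eta_e=\max_{b\in\Be}\eta_b$, $y_0=y-X\mu_\beta$ and
\[
\cE(f)=\sum_{i=1}^3\norm{f-P_if}^2 .
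\]

\subsection{Preliminary bounds}
Let $\Lambda_{\Xi,\eta}$ be the block-diagonal precision matrix of $x$ in \eqref{eq:model-a}, let $\Sigma=X\Sigma_\beta X^T+B\Lambda_{\Xi,\eta}^{-1}B^T$, and let $Q_*=\min_\theta Q$. Integrating $\theta$ out of \eqref{eq:post} shows that the posterior density of $(\Xi,d,\eta)$ with respect to $\omega\otimes\nu$ is proportional to
\[
\ell(\Xi,\eta)=\det(\Sigma)^{-1/2}e^{-Q_*/2}.
\]
Evaluating $Q$ at $\beta=\mu_\beta$, $u=0$, and noting that $Q-Q_*$ is conditionally $\chi^2_{p+q}$, we get
\begin{equation}\label{eq:Q}
Q_*\le|\Xi|\,\eta_e\norm{y_0}^2,\qquad\E(Q\mid\Xi,d,\eta)=Q_*+p+q .
\end{equation}
We also use an auxiliary measure $\mu$ on $(d,\eta,u)$, whose density with respect to $\nu\otimes\mathrm{Leb}$ is
\[
w(\eta)e^{-\norm u_\eta^2/2},\qquad\text{where }\norm u_\eta^2=\sum_b\eta_b\norm{\Gamma_bu}^2 .
\]
Under $\mu$, the vector $u$ is centred normal given $\eta$, and its marginal density is $F(\norm{\Gamma_1u},\dots,\norm{\Gamma_mu})$. The marginal density of $(d,\eta)$ with respect to $\nu$ is $D(\eta)=(2\pi)^{q/2}\det(\Sigma_0)^{-1/2}$, where $\Sigma_0=B\Lambda_{I,\eta}^{-1}B^T$.

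\begin{lemma}\label{lem:basic}
Assume \ref{A0}.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item For $b\in\Be$ and $t\ge0$, $\sup_df_{b,d}(0)<\infty$ and $\inf_df_{b,d}(t)/f_{b,d}(0)>0$. In particular, $F(r)<\infty$ if $r_b>0$ for all $b\notin\Be$.
\item For each $\epsilon>0$ there is $M$ such that $\{\eta_e>M\}$ has conditional probability at most $\epsilon$, both under $\pi$ given $(\Xi,d,\theta)$ and under $\mu$ given $(d,u)$.
\item $\ell(\Xi,\eta)\le C|\Xi|^{N/2}D(\eta)$. If $\eta_e\le M$ and $I\preceq\Xi_k\preceq2I$ for all $k$, then $\ell(\Xi,\eta)\ge D(\eta)/C_M$. The measure $\mu$ is finite and the posterior is proper.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $M$ with $\tilde H_{b,d}((0,M])\ge\frac12$ for all $d$. Then $f_{b,d}(0)\le2M^{n_b/2}$ and $f_{b,d}(t)\ge\frac12e^{-Mt^2/2}f_{b,d}(0)$. For every block, $t^{n_b}f_{b,d}(t)\le\sup_{a>0}a^{n_b/2}e^{-a/2}$, which gives the last claim.

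(b) In both cases the conditional law of $\eta_b$ has a non-increasing density with respect to $\tilde H_{b,d}$, so it is stochastically smaller than $\tilde H_{b,d}$.

(c) The first bound follows from $\Sigma\succeq\Sigma_0/|\Xi|$. Under the conditions of the second, $\Sigma_0\succeq I_N/M$. Hence $\Sigma\preceq X\Sigma_\beta X^T+\Sigma_0\preceq C_M\Sigma_0$, and $Q_*$ is bounded by \eqref{eq:Q}. Finally, keeping only the contribution of the errors to $\Sigma_0$ gives $D(\eta)\le C\prod_{b\in\Be}(1+\eta_b^{n_b/2})$. This is $\nu$-integrable by (a), and $\omega$ has moments of all positive orders.
\end{proof}

Since $F$ may decrease very fast, rescaling its argument can change it by an unbounded factor. The next lemma absorbs such rescalings.

\begin{lemma}\label{lem:cells}
Assume \ref{A0} and fix $L\ge1$. There is $C_L$ such that, for every $r\in\cR$,
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
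\item some $r^-\in\cR$ satisfies $\Delta(r^-,r)\le\log L$ and $F(r/L)V(Lr)\le C_LG(r^-)$;
\item some Borel set $T(r)\subset\cU$ of volume $(4L)^{-q}V(r)$ has the property that $\Delta(\rho(v),r)\le\log(4L)$ and $F(r)\le C_LF(L\rho(v))$ for all $v\in T(r)$.
\end{enumerate}
The same $r^-$, $T(r)$ and $C_L$ work for $F_d$ and $G_d=F_dV$, for every $d$.
\end{lemma}

\begin{proof}
Write $r=\rho(u)$. (a) Let $r^-=\rho(u/L)$. Then $r^-_b=r_b/L$ for $b\notin\Be$ and $r^-_b=\max\{1,r_b/L\}$ for $b\in\Be$. Hence $F_d(r/L)\le CF_d(r^-)$ by Lemma~\ref{lem:basic}(a), and $V(Lr)\le L^{2q}V(r^-)$.

(b) Let $T(r)=(2L)^{-1}\{u+\frac12\cK(r)\}$ and $v\in T(r)$. Then $\norm{\Gamma_bv}\le r_b/L$. Moreover $\rho_b(v)\ge r_b/(4L)$: this follows from the triangle inequality if $r_b=\norm{\Gamma_bu}$, and otherwise $r_b=1\le\rho_b(v)$. Thus $r/(4L)\le\rho(v)\le r$. Also $L\rho_b(v)\le r_b$ for $b\notin\Be$ and $L\rho_b(v)\le\max\{L,r_b\}$ for $b\in\Be$, so Lemma~\ref{lem:basic}(a) gives $F_d(r)\le C_LF_d(L\rho(v))$. The bounds for $F$ follow by integrating over $d$.
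\end{proof}

We partition $\cU$ into the \emph{cells} $\mathcal C_\iota=\{u:\lfloor\log\rho_b(u)\rfloor=\iota_b\text{ for all }b\}$, $\iota\in\mathbb Z^m$. If $r$ is the profile of a point of $\mathcal C_\iota$, then $r/3\le\rho(u)\le3r$ on $\mathcal C_\iota$, and so $\vol\mathcal C_\iota\le V(3r)$.

\subsection{Negligible sets}
Call a set $U$ of states \emph{$\epsilon$-negligible} if there is $C<\infty$ such that
\[
\norm{f\one_U}^2\le\epsilon\norm f^2+C\cE(f)\qquad\text{for all }f\in L^2(\pi).
\]
Under finite unions the values of $\epsilon$ add up.

\begin{lemma}\label{lem:transport}
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item If $P_i\one_U\le\epsilon$ for some $i$, then $U$ is $2\epsilon$-negligible.
\item Let $\pi'$ be the image of $\pi(\cdot\cap U)$ under a Markov kernel that alters only variables updated by $P_i$. Suppose that $\pi'\le C\pi$ for some $C$. Suppose also that, for some $j$, $\pi'\le\epsilon\pi$ on the events determined by the variables that $P_j$ leaves fixed. Then $U$ is $3\epsilon$-negligible.
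\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\norm{f\one_U}^2\le2\norm{(f-P_if)\one_U}^2+2\int(P_if)^2\,P_i\one_U\,\dd\pi$.

(b) If the kernel moves $z$ to $z'$, then $P_if(z)=P_if(z')$, and therefore
\[
f(z)=(f-P_if)(z)+(P_if-P_jf)(z')+P_jf(z').
\]
Squaring and integrating gives $\norm{f\one_U}^2\le3\norm{f-P_if}^2+3C\norm{P_if-P_jf}^2+3\epsilon\norm f^2$. Finally, $\norm{P_if-P_jf}^2\le2\cE(f)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: sufficiency}\label{sec:suff}
Assume \ref{G} and fix $\epsilon>0$. Steps 1--4 remove sets that are each $3\epsilon$-negligible, and the number of these sets does not depend on $\epsilon$. The constants of each step may depend on those chosen earlier.

\emph{Step 1: large precisions.} The mean of $\Xi_k$ in draw (i) is at most a constant times $\Psi_k^{-1}$. By Markov's inequality and Lemmas~\ref{lem:basic}(b) and~\ref{lem:transport}(a), the sets $\{|\Xi|>M\}$ and $\{\eta_e>M\}$ are $2\epsilon$-negligible for large $M$. Outside them, $\E(Q\mid\Xi,d,\eta)$ is bounded by \eqref{eq:Q}. Hence the remaining part of $\{Q>M_1\}$ is $2\epsilon$-negligible for large $M_1$. We are left with
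\[
\Omega_1=\{|\Xi|\le M,\ \eta_e\le M,\ Q\le M_1\},
\]
on which $\beta$ lies in a compact set $\mathsf K_\beta$.

\emph{Step 2: nearly singular precisions.} Fix $k$ and a diagonal position $i$, and let $\tau=1/(\Xi_k^{-1})_{ii}$. This is a Schur complement, as in the Bartlett decomposition: it equals $(\Xi_k)_{ii}$ minus a function of the other entries. For $A>1$ consider the injective map
\[
\Xi_k\mapsto\Xi_k'=\Xi_k+(A-1)\tau\,\mathsf e_i\mathsf e_i^T,
\]
where $\mathsf e_i$ is the $i$th unit vector. It multiplies $\tau$ and $\det\Xi_k$ by $A$, and its Jacobian is $A$. The Cauchy--Schwarz inequality gives $\tau\mathsf e_i\mathsf e_i^T\preceq\Xi_k$, so $\Xi_k\preceq\Xi_k'\preceq A\Xi_k$. By \eqref{eq:model-b}, the image of $\omega(\cdot\cap\{\tau\le1/A\})$ is at most $A^{-a_k}e^{(\Psi_k)_{ii}}\omega$.

Apply the map on $U=\Omega_1\cap\{\tau\le1/A\}$. It does not decrease $J$, and the new value of $Q$ is at most $AM_1$. By \eqref{eq:post}, $\pi'\le C_A\pi$. To bound the marginal of $(\Xi,d,\eta)$, drop the constraint on $Q$. The map does not decrease $\det(\Sigma)^{-1/2}$, and $|\Xi'|\le M+1$. By \eqref{eq:Q}, $\ell(\Xi,\eta)\le e^{M(M+1)\norm{y_0}^2/2}\ell(\Xi',\eta)$. Hence this marginal of $\pi'$ is at most $CA^{-a_k}$ times that of $\pi$, with $C$ independent of $A$. By Lemma~\ref{lem:transport}(b), applied with $P_1$ and $P_3$, the set $U$ is $3\epsilon$-negligible for large $A$.

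Removing these sets for all $k$ and $i$ leaves a set $\Omega_2\subset\Omega_1$ on which every $\tr\Xi_k$ and $\tr\Xi_k^{-1}$ is bounded. On $\Omega_2$, $\Xi$ therefore lies in a compact set $\mathsf K_\Xi$ of positive definite matrices.

\emph{Step 3: extreme profiles.} For $(\Xi,\beta)\in\mathsf K_\Xi\times\mathsf K_\beta$, the difference $x_b-\Gamma_bu$ is zero if $b\notin\Be$ and bounded if $b\in\Be$. Hence there is $L\ge3$ such that $\rho_b(u)$ is within a factor $L/3$ of $s_b$ for $b\notin\Be$, and of $\max\{1,s_b\}$ for $b\in\Be$. Write $s(u)$ to display the dependence on $u$. Lemma~\ref{lem:basic}(a) gives
\begin{equation}\label{eq:sandwich}
F(L\rho(u))\le F(s(u))\le CF(3\rho(u)/L).
\end{equation}
Let $k\ge1$ be an integer. Call a non-empty cell \emph{far} if $\max_b|\iota_b|>L_0+kL_1+\log L+1$. For each far cell choose the profile $r$ of one of its points, and take $r^-$ from Lemma~\ref{lem:cells}(a). By \eqref{eq:iterate} there is $r^+\in\cR$ with $\Delta(r^-,r^+)\le kL_1$ and $G(r^+)\ge2^kG(r^-)$. Let $T_\iota=T(r^+)$. For $u\in\mathcal C_\iota$ and $v\in T_\iota$, Lemma~\ref{lem:cells} and \eqref{eq:sandwich} give
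\begin{gather}
F(s(u))\vol\mathcal C_\iota\le CG(r^-)\le C2^{-k}G(r^+)\le C2^{-k}F(s(v))\vol T_\iota,\label{eq:gain}\\
\Delta(\rho(u),\rho(v))\le kL_1+C,\label{eq:near}
\end{gather}
with constants that depend neither on $k$ nor on the cell. By \eqref{eq:near}, a point belongs to at most $Ck^m$ of the sets $T_\iota$.

Let $U$ be the part of $\Omega_2$ on which $u$ is in a far cell. Consider the kernel that replaces $u\in\mathcal C_\iota$ by a uniform point of $T_\iota$. The posterior density of $(\Xi,\theta)$ is $F(s)$ times a function of $(\Xi,\beta)$. By \eqref{eq:gain}, the $(\Xi,\theta)$-marginal of $\pi'$ is therefore at most $Ck^m2^{-k}$ times that of $\pi$. Fix $k$ so that $Ck^m2^{-k}\le\epsilon$.

By \eqref{eq:near}, $s_b(v)^2\le C_k\{s_b(u)^2+\one(b\in\Be)\}$, so the value of $Q$ after a move from $U$ is at most $C_k(M_1+mM)$. Also $\vol\mathcal C_\iota\le C_k\vol T_\iota$, by the monotonicity and homogeneity of $V$. Together with the bounded overlap and \eqref{eq:post}, these facts give $\pi'\le C\pi$. By Lemma~\ref{lem:transport}(b), applied with $P_3$ and $P_2$, the set $U$ is $3\epsilon$-negligible. The cells that are not far lie in a compact set $\mathsf K_u\subset\cU$.

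\emph{Step 4: extreme weights.} On $\mathsf K_\Xi\times\mathsf K_\beta\times\mathsf K_u$ the vector $s$ is bounded, and $s_b\ge s_0>0$ for $b\notin\Be$. On this set,
\[
\pi(\eta\notin\mathsf K_\eta\mid\Xi,\theta)\le C\int_{\eta\notin\mathsf K_\eta}w(\eta)\exp\Big(-\frac{s_0^2}2\sum_{b\notin\Be}\eta_b\Big)\dd\nu .
\]
The integrand is integrable by Lemma~\ref{lem:basic}(a), so the bound is at most $\epsilon$ for a large compact $\mathsf K_\eta\subset\R_+^m$. Lemma~\ref{lem:transport}(a) applies. Taking $\epsilon$ small at the outset, we conclude that the complement of
\[
\mathsf K=\mathsf K_\Xi\times(\mathcal D\times\mathsf K_\eta)\times(\mathsf K_\beta\times\mathsf K_u)
\]
is $\frac14$-negligible. The choice $f=1$ shows that $\pi(\mathsf K^c)\le\frac14$.

\emph{Step 5: a Poincar\'e inequality.} On $\mathsf K$, the density \eqref{eq:post} with respect to a finite product measure is bounded above and away from zero. Under a product probability, the Efron--Stein inequality bounds the variance of $f$ by $\sum_i\E(f-g_i)^2$, for any functions $g_i$ that do not depend on the $i$th factor \citep[Theorem~3.1]{BLM}. Take $g_i=P_if$ and change measure on both sides, as in the perturbation argument of \citet{HS}. With $\bar f$ the $\pi$-average of $f$ over $\mathsf K$, this gives $\int_{\mathsf K}(f-\bar f)^2\dd\pi\le C\cE(f)$. If $f$ has mean zero, then
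\[
\bar f^2\pi(\mathsf K)=\frac{\big(\int_{\mathsf K^c}f\,\dd\pi\big)^2}{\pi(\mathsf K)}\le\frac13\norm f^2 .
\]
Thus $\norm f^2\le(\frac14+\frac13)\norm f^2+C\cE(f)$, and so
\begin{equation}\label{eq:poincare}
\norm f^2\le C\cE(f)\qquad\text{for all $f\in L^2(\pi)$ with mean zero.}
\end{equation}

\emph{Step 6: contraction.} The passage from \eqref{eq:poincare} to the deterministic scan is an instance of the solidarity principle of \citet{CLM}; see also \citet{KJQ}. We give a short proof that uses only that the $P_i$ are self-adjoint with spectrum in $[0,1]$. The seminorms $|g|_i=\langle g,g-P_ig\rangle^{1/2}$ satisfy
\[
\norm{g-P_ig}^2\le|g|_i^2\le\norm g^2-\norm{P_ig}^2 .
\]
Put $g_3=f$, $g_2=P_3f$, $g_1=P_2P_3f$ and $\zeta^2=\norm f^2-\norm{Pf}^2$. Then $\sum_i|g_i|_i^2\le\zeta^2$ and $\norm{f-g_i}\le2\zeta$, so $|f|_i\le3\zeta$. Hence $\cE(f)=\sum_i|f|_i^2\le27\zeta^2$, and \eqref{eq:poincare} gives $\norm P_0<1$. An irreducible aperiodic chain with a spectral gap in $L^2(\pi)$ is geometrically ergodic \citep[Theorem~1.3]{KM}.

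\emph{Step 7: every starting state.} Assume \ref{M}, and start from a state $z'$ with weights $\eta'$ and effects $\theta'$. Let $s'$ be the value of $s$ at $(\Xi,\theta')$, and put $Q'=\sum_b\eta_b's_b'^2$ and $\bar\eta=1+\sum_b\eta_b$. The first draw has density proportional to $J(\Xi)e^{-Q'/2}$ with respect to $\omega$. Since $\eta'$ is in the support of its prior, $\nu(\eta_b\le2\eta_b'\text{ for all }b)>0$, and so $1/F(s')\le Ce^{Q'}$. The density of $P(z',\cdot)$ with respect to $\pi$ is
\[
h=C\,\frac{e^{-Q'/2}}{F(s')}\,\pi(\theta'\mid\Xi,\eta)\le Ce^{Q'/2}(|\Xi|\bar\eta)^{(p+q)/2},
\]
because the precision matrix in draw (iii) is at most $C|\Xi|\bar\eta I$.

Write $\E'$ for expectation under $P(z',\cdot)$. By \ref{M}, $\E'(\bar\eta^c\mid\Xi)\le C/F(s')\le Ce^{Q'}$. Choose $a\in(0,1]$, independently of $z'$, with $a\{1+(p+q)/c\}\le1$. Jensen's inequality gives $\E'(h^a\mid\Xi)\le Ce^{Q'/2}|\Xi|^{a(p+q)/2}$, so that $\int h^{1+a}\dd\pi=\E'h^a<\infty$. For an indicator $f$ we have $|P^nf-\pi f|\le1$. Since $1+1/a\ge2$, H\"older's inequality yields
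\[
|P^{n+1}f(z')-\pi f|\le\norm h_{L^{1+a}}\norm{P^nf-\pi f}_{L^{1+1/a}}\le\norm h_{L^{1+a}}\norm P_0^{2an/(1+a)} .
\]
This proves \eqref{eq:ge} at every state, with a common rate. \qed

\subsection{Conductance and Gaussian enlargement}
Geometrically ergodic reversible chains have positive conductance. Since $\Phi$ is not reversible, we prove the version that we need. The use of a drift function to bound a Dirichlet form follows \citet{BBCG}.

\begin{lemma}\label{lem:conductance}
If $\Phi$ is geometrically ergodic, there are no sets $U_n$ with $0<\pi(U_n)\to0$ and $\cE(\one_{U_n})=o(\pi(U_n))$.
\end{lemma}

\begin{proof}
By Theorem~15.0.1 of \citet{MT}, there are $\lambda\in(0,1)$, a small set $\mathsf C$ and a function $\cV\ge1$ such that $\cV$ and $P\cV$ are finite almost everywhere and $P\cV\le\lambda\cV$ outside $\mathsf C$. Put $\cV_3=\cV$ and $\cV_{i-1}=P_i\cV_i$ for $i=3,2,1$. These functions are finite almost everywhere because $\cV_0=P\cV$ is. The ratios $g_i=\cV_i/\cV_{i-1}$ satisfy $P_ig_i=1$, and $g_1g_2g_3\ge1/\lambda$ outside $\mathsf C$. With $M=3\lambda^{-1/3}>3$, the inequality of arithmetic and geometric means gives $\sum_i\min\{g_i,M\}\ge M$ outside $\mathsf C$.

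Suppose that such sets $U_n$ exist, and let $f=\one_{U_n}$. Since $P_ig_i=1$,
\[
\norm{f\min\{g_i,M\}^{1/2}}\le\norm{g_i^{1/2}P_if}+M^{1/2}\norm{f-P_if}\le(1+o(1))\norm f .
\]
Squaring and summing over $i$ gives $M\pi(U_n\setminus\mathsf C)\le(3+o(1))\pi(U_n)$.

Since $\mathsf C$ is small, there are $k$ and a non-zero measure $\xi\ll\pi$ with $P^k(z,\cdot)\ge\xi$ for $z\in\mathsf C$. Hence
\[
\xi(U_n^c)\,\pi(U_n\cap\mathsf C)\le\langle f,f-P^kf\rangle\le k\norm f\sum_i\norm{f-P_if}=o(\pi(U_n)).
\]
As $\xi(U_n)\to0$, we get $\pi(U_n\cap\mathsf C)=o(\pi(U_n))$. This contradicts $M>3$.
\end{proof}

For $r\in\cR$ and $j\ge0$ let $W(r,j)=\{u\in\cU:\Delta(\rho(u),r)\le j\}$. We use Theorem~1 of \citet{Lat}: for every $b_0<1$ there is $C$ such that $\gamma(t\cK)\le Ct\,\gamma(\cK)$ for all $t\in[0,1]$, all log-concave probabilities $\gamma$ and all symmetric convex sets $\cK$ with $\gamma(\cK)\le b_0$.

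\begin{lemma}\label{lem:gauss}
For every $\epsilon\in(0,\frac12)$ there is an integer $j_0\ge1$ such that
\[
\gamma(W(r,j+j_0))\ge\min\{2\gamma(W(r,j)),\,1-\epsilon\}
\]
for all $r\in\cR$, all $j\ge0$ and all non-degenerate centred normal laws $\gamma$ on $\R^q$.
\end{lemma}

\begin{proof}
Write $W=W(r,j)$, and let $\norm\cdot_\gamma$ and $\langle\cdot,\cdot\rangle_\gamma$ be defined by the precision matrix of $\gamma$. Define $Q_0$ by $2^{-q}e^{3Q_0/8}=2$. If $\norm u_\gamma^2\ge Q_0$ on $W$, a change of variables gives $\gamma(W/2)\ge2\gamma(W)$. This suffices because $W/2\subset W(r,j+1)$.

Otherwise, fix $u_0\in W$ with $\norm{u_0}_\gamma^2<Q_0$. The symmetric convex set $\cK=\cK(e^jr)$ contains $W$. By Lata{\l}a's theorem there is $A=A(\epsilon)\ge1$ with
\[
\gamma(A\cK)\ge\min\{4\gamma(\cK),1-\epsilon/2\}.
\]
For $a\in(0,1)$ let $\mathcal N=\{v:\rho_b(v)<a\rho_b(u_0)\text{ for some }b\}$. The inequality $\rho_b(v)<a\rho_b(u_0)$ implies $\norm{\Gamma_bv}<a\norm{\Gamma_bu_0}$, since for $b\in\Be$ it forces $\rho_b(u_0)>1$. Hence, for every $v$, the set $\{t\in\R:v+tu_0\in\mathcal N\}$ has length at most $2ma$.

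If $e^{j_0}\ge\max\{A+1,1/a\}$ and $|t|\le\tau\le1$, then $(A\cK+tu_0)\setminus\mathcal N\subset W(r,j+j_0)$. Therefore
\[
\gamma(W(r,j+j_0))\ge e^{-\tau^2Q_0/2}\int_{A\cK}\one(v+tu_0\notin\mathcal N)\,e^{-t\langle v,u_0\rangle_\gamma}\,\gamma(\dd v).
\]
Average over $t\in[-\tau,\tau]$, keep only the pairs $\pm t$ for which both indicators equal one, and use $\cosh\ge1$. This gives the lower bound $e^{-\tau^2Q_0/2}(1-2ma/\tau)\gamma(A\cK)$. Choosing first $\tau$ and then $a$ small makes it at least $(1-\epsilon/2)\gamma(A\cK)$, which proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: necessity}
Suppose that \ref{G} fails. We construct sets that are excluded by Lemma~\ref{lem:conductance}, so that $\Phi$ is not geometrically ergodic. Together with Section~\ref{sec:suff}, this proves all the equivalences.

\emph{Step 1: a bottleneck for $\mu$.} For every $n\ge2$ there is $r^{(n)}\in\cR$ with $\Delta(r^{(n)},1_m)>2n$ such that $G(r)<2G(r^{(n)})$ whenever $r\in\cR$ and $\Delta(r,r^{(n)})\le n+1$. Write $W_{n,j}=W(r^{(n)},j)$. Since $\mu$ is finite, $\mu(W_{n,n})\to0$.

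By Lemma~\ref{lem:basic}(a), the $\mu$-density of $u$ lies between $F(\rho(u))$ and $CF(\rho(u))$. The set $W_{n,n}$ meets at most $Cn^m$ cells. Apply Lemma~\ref{lem:cells}(a), with $L=3$, to the profile of a point of $W_{n,n}$ in each of them. This shows that each such cell has $\mu$-mass at most $CG(r^{(n)})$. Lemma~\ref{lem:cells}(b), with $L=1$, gives $G(r^{(n)})\le C\mu(W_{n,2})$. Hence
\[
0<\mu(W_{n,n})\le Cn^m\mu(W_{n,2}).
\]
We now use the standard argument that polynomial growth produces sets with small boundary. Fix $\epsilon$ and take $j_0$ from Lemma~\ref{lem:gauss}. By the pigeonhole principle, for large $n$ there is $j\in[2,n-j_0]$ with
\[
\frac{\mu(W_{n,j+j_0})}{\mu(W_{n,j})}\le(Cn^m)^{1/\lfloor(n-2)/j_0\rfloor}=1+o(1).
\]
Let $\gamma_\eta$ be the conditional law of $u$ given $\eta$ under $\mu$. Put $W_n=W_{n,j+j_0}$ and $U_n=\{\eta:\gamma_\eta(W_n)\ge1-\epsilon\}$, and regard both as events. Then $\mu(U_n\setminus W_n)\le2\epsilon\mu(W_n)$. For $\eta\notin U_n$, Lemma~\ref{lem:gauss} gives $\gamma_\eta(W_n)\le2\gamma_\eta(W_n\setminus W_{n,j})$, so $\mu(W_n\setminus U_n)=o(\mu(W_n))$. Letting $\epsilon$ tend to zero along a diagonal sequence, we obtain events $U_n$ determined by $\eta$ and events $W_n$ determined by $u$ such that
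\begin{equation}\label{eq:bottleneck}
0<\mu_n:=\mu(W_n)\to0,\qquad\mu(U_n\triangle W_n)=o(\mu_n).
\end{equation}

\emph{Step 2: transfer to $\pi$.} Let $\epsilon\in(0,\frac12]$ and take $M$ from Lemma~\ref{lem:basic}(b). By \eqref{eq:bottleneck},
\begin{equation}\label{eq:tight}
\mu(U_n\cap\{\eta_e>M\})\le(\epsilon+o(1))\mu_n .
\end{equation}
Using this once with $\epsilon=\frac12$, the two bounds of Lemma~\ref{lem:basic}(c) show that $\pi(U_n)\asymp\mu_n$ for large $n$.

For general $\epsilon$, choose a compact set $\mathsf K_\Xi$ with $\int_{\mathsf K_\Xi^c}|\Xi|^{N/2}\dd\omega\le\epsilon$. By \eqref{eq:Q} there is a compact set $\mathsf K_\beta$ such that $\pi(\beta\notin\mathsf K_\beta\mid\Xi,d,\eta)\le\epsilon$ whenever $\Xi\in\mathsf K_\Xi$ and $\eta_e\le M$. Put $\Omega'=\{\Xi\in\mathsf K_\Xi,\beta\in\mathsf K_\beta\}$ and $\Omega=\Omega'\cap\{\eta_e\le M\}$. Lemma~\ref{lem:basic}(c) and \eqref{eq:tight} give
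\[
\pi(U_n\setminus\Omega)\le(C\epsilon+o(1))\mu_n,
\]
with $C$ independent of $\epsilon$.

On $\Omega$, the vector $x_b-\Gamma_bu$ is zero for $b\notin\Be$, while both it and $\eta_b$ are bounded for $b\in\Be$. Hence $Q\ge\norm{u/L}_\eta^2-C_\epsilon$ on $\Omega$, for some $L$ depending on $\epsilon$. Let $W_n'=\Omega'\cap\{u/L\in W_n\}$. Comparing \eqref{eq:post} with the density of $\mu$, and integrating over the compact sets of $\Xi$ and $\beta$, we get
\[
\pi(\Omega\cap(U_n\triangle W_n'))\le C_\epsilon\,\mu(U_n\triangle W_n)=o(\mu_n).
\]
The event $W_n'$ is determined by $(\Xi,\theta)$, so Lemma~\ref{lem:basic}(b) gives
\[
\pi(W_n'\setminus\Omega)\le2\epsilon\,\pi(W_n'\cap\Omega)\le2\epsilon\,\pi(U_n)+o(\mu_n).
\]
Now $P_1$ and $P_3$ leave $\one_{U_n}$ unchanged, and $P_2\one_{U_n}$ is its best approximation by a function of $(\Xi,\theta)$. The last three bounds therefore yield
\[
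\cE(\one_{U_n})\le\pi(U_n\triangle W_n')\le(C\epsilon+o(1))\pi(U_n).
\]
Neither $U_n$ nor $C$ depends on $\epsilon$, so $\cE(\one_{U_n})=o(\pi(U_n))$. \qed

\subsection{Proof of Proposition~\ref{prop:rank}}\label{sec:proof-rank}

\emph{Profiles with a large coordinate.} For a set $S$ of blocks, let $\Pi_S$ be the orthogonal projection onto $\{v:\Gamma_bv=0\text{ for }b\notin S\}$. The map $v\mapsto(\Gamma_bv)_{b\notin S}$ is injective on the orthogonal complement of this space. Hence there is $c_0\ge1$ such that, for all $S$, $b$ and $v$,
\[
\norm{\Gamma_b(v-\Pi_Sv)}\le c_0\max_{b'\notin S}\norm{\Gamma_{b'}v},
\]
where an empty maximum is zero. Define $\alpha_0=1$ and $\alpha_{j+1}=2c_0A_j\alpha_j$ for $j=0,\dots,m-1$, with $A_j\ge2\alpha_j$ chosen below in terms of $\alpha_j$.

Let $r=\rho(u)\in\cR$ with $\sigma=\max_br_b\ge\alpha_m$. At most $m-1$ coordinates of $r$ are smaller than $\sigma$, so one of the $m$ intervals $[\sigma/\alpha_{j+1},\sigma/\alpha_j)$ contains none of them. For this $j$ put $A=A_j$, $S=\{b:r_b\ge\sigma/\alpha_j\}$ and
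\[
\mathcal Tv=A^{-1}v+(1-A^{-1})(v-\Pi_Sv),\qquad\text{so that }\det\mathcal T=A^{-\delta(S)} .
\]
For $v\in\cK(r)$ we have $\Gamma_b\mathcal Tv=\Gamma_bv$ if $b\notin S$, while for $b\in S$
\[
\norm{\Gamma_b\mathcal Tv-A^{-1}\Gamma_bv}\le\frac{c_0\sigma}{\alpha_{j+1}}\le\frac{r_b}{2A}.
\]
Let $r'=\rho(\mathcal Tu)$. Since $r_b\ge2A$ on $S$, it follows that $r_b/(2A)\le r_b'\le3r_b/(2A)$ on $S$, and $r_b'=r_b$ outside $S$. In particular $\Delta(r,r')\le\log(2A)$. Also $r'\ne r$, so $\delta(S)>0$. The same bounds show that $\mathcal T\cK(r)\subset\cK(3r')$, whence $V(r')\ge3^{-q}A^{-\delta(S)}V(r)$.

With $t=2\sigma/A\ge1$, we have $r_b'\le t$ and $r_b\ge tA/(2\alpha_j)$ on $S$. By \ref{R} and monotonicity, $F_d(r)\le C\{A/(2\alpha_j)\}^{-\delta(S)-\kappa}F_d(r')$. Therefore
\begin{equation}\label{eq:uniform}
G_d(r')\ge C^{-1}3^{-q}(2\alpha_j)^{-q-\kappa}A_j^\kappa\,G_d(r)\ge2G_d(r)\qquad\text{for all }d,
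\end{equation}
once $A_j$ is large enough. The point $r'$ does not depend on $d$, so $G(r')\ge2G(r)$.

\emph{Profiles without a large coordinate.} Consider the profiles in $\cR$ with $\max_br_b\le\alpha_m+\norm Z_2$, where $\norm Z_2$ is the spectral norm. On this set $F\asymp1$, because $F(0)<\infty$. Also $V(r)\asymp\prod_{b\notin\Be}r_b^{n_b}$, because $\cK(r)$ lies between two fixed multiples of the set defined by $\norm{\Gamma_bu}\le r_b$ for $b\notin\Be$ and by the bound one on the remaining coordinates of $u$.

Fix $A>1$. If $r=\rho(u)$ has $\max_br_b<\alpha_m$ and $\Delta(r,1_m)$ is large, then $r_b\le1/A$ for some $b\notin\Be$. Multiply the coordinates of $u$ in this block by $A$. This multiplies $r_b$ by $A$, changes the coordinates in $\Be$ by at most $\norm Z_2$, and leaves the others unchanged. The new profile is at a bounded distance from $r$, and $G$ is multiplied by at least $A/C$, with $C$ independent of $A$. Taking $A\ge2C$ completes the proof. \qed

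\subsection{Proofs of Corollaries~\ref{cor:grid} and~\ref{cor:prior}}
We first show that, for a Student-$t$ or slash block of size $n$ and any $d_0\ge0$,
\begin{equation}\label{eq:potter}
f_{b,d}(At)\le CA^{-n-d_0}f_{b,d}(t)\qquad\text{for all }A,t\ge1\text{ and }d_b\ge d_0 .
\end{equation}
For the Student-$t$ law,
\[
\frac{f_{b,d}(At)}{f_{b,d}(t)}=\Big(1+\frac{(A^2-1)t^2}{d_b+t^2}\Big)^{-\frac{d_b+n}2}\le\Big(1+\frac{A^2-1}{d_b+n}\Big)^{-\frac{d_b+n}2}\le\Big(\frac{A^2}{d_0+n}\Big)^{-\frac{d_0+n}2},
\]
because $(1+a/x)^x$ increases with $x$. For the slash law, the ratio is the mean of $e^{-(A^2-1)t^2\eta/2}$ under the density proportional to $\eta^{d_b+n/2-1}e^{-\eta t^2/2}$ on $(0,1)$. This law increases stochastically with $d_b$, so the ratio is largest at $d_b=d_0$. Since $\int_0^1\eta^{d_0+n/2-1}e^{-\eta t^2/2}\dd\eta\asymp t^{-n-2d_0}$ for $t\ge1$, \eqref{eq:potter} follows.

The other families satisfy \eqref{eq:potter} with any power of $A$. If the mixing law is supported in $[\eta_0,\infty)$ with $\eta_0>0$, the ratio is at most $e^{-\eta_0(A^2-1)/2}$. For the normal-GIG and variance-gamma laws, the asymptotics of the modified Bessel function give $f_{b,d}(t)\asymp t^ae^{-\sqrt\chi\,t}$ on $t\ge1$, for some real $a$.

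\emph{Proof of Corollary~\ref{cor:grid}.} All the mixing laws have a moment of order larger than $n_b/2$, and $\mathcal D$ is finite. Hence \ref{A0} and \ref{M} hold and $F(0)<\infty$. The bounds above, with some $d_0>0$, and $\delta(S)\le\sum_{b\in S}n_b$ give \ref{R}. Apply Proposition~\ref{prop:rank} and Theorem~\ref{thm:main}. \qed

\emph{Proof of Corollary~\ref{cor:prior}.} After removing a null set from $\mathcal D$, the lower bounds on the $d_b$ hold for all $d$. Normal and slash weights are at most one. For a Student-$t$ block, $\tilde H_{b,d}$ is a gamma law with mean $1+n_b/d_b$. This gives \ref{A0}. The moments of $\Ga(d_b/2,d_b/2)$ of order in $[0,1]$ are at most one, and each higher moment is bounded for $d_b\ge d_0>0$. Thus $\sup_dF_d(0)<\infty$, and \ref{M} holds with $c=\frac12$ under the additional hypothesis.

Suppose that the condition on the unobserved blocks holds, and let $\delta(S)>0$. If $B_S\ne0$, then $\delta(S)\le\sum_{b\in S}n_b-1$, and \eqref{eq:potter} with $d_0=0$ gives the bound in \ref{R}. If $B_S=0$, all the blocks of $S$ are unobserved, and we use \eqref{eq:potter} with $d_0>0$. Hence \ref{R} and \ref{G} hold.

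Conversely, suppose that \ref{G} holds, and let $b$ be an unobserved Student-$t$ or slash block. The function $G$ is bounded on $\cR$, because $V(r)\le C\prod_{b'}r_{b'}^{n_{b'}}$ there and $t^{n_{b'}}f_{b',d}(t)$ is uniformly bounded. By \eqref{eq:iterate}, $G(r)\le Ce^{-\kappa\Delta(r,1_m)}$ on $\cR$ for some $\kappa>0$. Since $b$ is unobserved, we can let $r_b=t\to\infty$ within $\cR$ while keeping the other coordinates fixed, and $V(r)$ is then proportional to $t^{n_b}$. It follows that
\[
\int t^{n_b+\kappa}f_{b,d}(t)\prod_{b'\ne b}f_{b',d}(r_{b'})\,\dd\varpi
\]
stays bounded. The integrand tends to infinity when $d_b<\kappa/2$, so Fatou's lemma gives $\varpi(d_b<\kappa/2)=0$. \qed

\subsection{Proof of Theorem~\ref{thm:mh}}
Let $P_\eta$ be the conditional expectation given $(\Xi,d,\theta)$, and let $R$ act on its range through the kernels $R_{\Xi,\theta}$. Then $\tilde P=P_1\tilde P_2P_3$, where $\tilde P_2=RP_\eta$ is self-adjoint with spectrum in $[0,1]$. Moreover,
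\[
\langle f,f-\tilde P_2f\rangle=\norm{f-P_\eta f}^2+\langle P_\eta f,(I-R)P_\eta f\rangle .
\]
Let $\tilde\cE$ be $\cE$ with $\norm{f-P_2f}^2$ replaced by this quantity. Then $\norm{f-P_\eta f}^2\le\tilde\cE(f)$. By the assumption on the gaps, for every compact set $\mathsf K'$ of $(\Xi,\theta)$,
\begin{equation}\label{eq:local}
\norm{(f-P_2f)\one_{\mathsf K'}}^2=\norm{(f-P_\eta f)\one_{\mathsf K'}}^2+\norm{(P_\eta f-P_2f)\one_{\mathsf K'}}^2\le C_{\mathsf K'}\tilde\cE(f).
\end{equation}

We repeat Section~\ref{sec:suff} with $\tilde\cE$. Lemma~\ref{lem:transport} and Steps 1 and 2 hold with $P_\eta$ in place of $P_2$, because Lemma~\ref{lem:basic}(b) is conditional on $d$.

In Step 3, put $L_0=\log\alpha_m$ and $L_1=\max_j\log(2A_j)$, with the constants of Section~\ref{sec:proof-rank}, and call a cell far only if $\max_b\iota_b>L_0+kL_1+\log L+1$. Iterating \eqref{eq:uniform} gives a point $r^+$, not depending on $d$, with $G_d(r^+)\ge2^kG_d(r^-)$ for all $d$. The bounds \eqref{eq:sandwich} and \eqref{eq:gain} hold for every $F_d$ with common constants. They control the marginal of $(\Xi,d,\theta)$, so Lemma~\ref{lem:transport}(b) applies with $P_3$ and $P_\eta$. The remaining cells lie in a closed ball, which we take as $\mathsf K_u$.

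Step 4 holds with $s_0=0$, since $F(0)<\infty$. Steps 4 and 5 involve $f-P_2f$ only on a compact set of $(\Xi,\theta)$, where \eqref{eq:local} applies. Thus \eqref{eq:poincare} holds for $\tilde\cE$, and Step 6 gives $\norm{\tilde P}_0<1$.

For the independence kernel, let $g(d)=F_d(s)/F(s)$ be the density of the target with respect to $\varpi$. Its quadratic form is the sum of a non-negative rejection term and the form of the non-negative definite kernel $\min\{g(d),g(d')\}$ on $L^2(\varpi)$. As in \citet{MeT}, the transition law dominates $1/\sup g$ times the target. The gap is therefore at least $F(s)/\sup_dF_d(0)$, which is bounded away from zero on compact sets. Finally, $\tilde P(z,\cdot)$ has a component with a positive density with respect to $\pi$. The chain is thus irreducible and aperiodic, and Theorem~1.3 of \citet{KM} applies. \qed

\section{Illustration: random intercepts and slopes}\label{sec:app}

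\citet{dHb} fit Student-$t$ random intercepts and slopes to $\beta$-HCG measurements on 173 women, with four components and degrees of freedom on a grid. Their design has $q=346$ and rank $294$. The deficiency comes from 52 women who were measured once, all at positive times, so no column of $Z$ is zero.

By Corollary~\ref{cor:prior}, the grid can be replaced by any proper prior on $(0,\infty)^4$, and the sampler remains geometrically ergodic from every state. It is also geometrically ergodic if each woman has a bivariate Student-$t$ intercept and slope, with a proper Wishart prior on the precision matrix and any proper prior on the degrees of freedom. By Theorem~\ref{thm:mh}, in both models geometric ergodicity persists when the degrees of freedom are updated by an independence step that proposes from the prior. Now suppose that a woman without measurements is added to the sampler for prediction. The exact sampler then stays geometrically ergodic if and only if the degrees of freedom of her effects are bounded away from zero. Under an exponential prior, for example, her effects should be simulated separately from the chain.

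\section{Discussion}\label{sec:disc}

Under \ref{A0}, geometric ergodicity of the three-block sampler is decided by the random-effects design and the joint law of the weights. The gamma and Wishart priors play no part, because increasing a small precision can lower the marginal likelihood only by a bounded factor once the precisions and the error weights are bounded above. The prior on the tail parameters does matter, and Corollary~\ref{cor:prior} and Example~\ref{ex:three} show two different ways in which it can create a bottleneck.

Three limitations remain. First, the results are qualitative: the constants in the proof depend on the data, the dimensions and the hyperparameters, and we give no useful numerical rate. Second, \ref{A0} excludes Student-$t$ errors whose degrees of freedom are not bounded away from zero, as well as errors with unbounded densities. Third, Theorem~\ref{thm:mh} gives only sufficient conditions, and it concerns updates of $d$ with the weights integrated out. Samplers that update $d$ conditionally on the weights are not covered.

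\end{document}
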